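# Liveness in Broadcast Networks on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study broadcast networks whose clients sit on the vertices of a static graph, chosen from a given class. Only neighbors of the sender can receive a message, and each of them may miss it. If all graphs are allowed, *Liveness Verification* and *Fair Liveness Verification* are P-complete, as Chini, Meyer, and Saivasan have shown. We ask what happens on sparse graphs. For every fixed $w\ge1$, we prove both problems EXPTIME-complete on the graphs of treewidth at most $w$. Both become undecidable when one particular further minor is excluded. Hence decidability alternates along an infinite increasing chain of minor-closed classes. Finally, both problems are undecidable on every class that contains all planar graphs and excludes a minor. Coverability, in contrast, has the same answers on all classes that contain the trees.

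## 1 Introduction

Parameterized verification aims to prove a protocol correct for any number of participants. Broadcast networks are one of the few models in which this is cheap. Their clients are identical finite automata, and a message is received by an arbitrary subset of them. Coverability can be decided in polynomial time [9]. Chini, Meyer, and Saivasan [6] proved the same for liveness and fair liveness, and observed that safety and liveness therefore have equal complexity.

In their model any client can hear any other. Real networks are often trees, or are laid out in the plane. For safety this makes no difference, since a state that can be covered at all can be covered on a tree. The helpers of a client are simply placed below it. For liveness the argument fails. Helpers that work forever need help themselves, and a finite tree has leaves.

We therefore ask: *how hard is liveness if messages travel only along the edges of a graph from a sparse class?* Let $\mathcal T_w$ be the class of graphs of treewidth at most $w$. Let $\mathcal S_w$ consist of those graphs in $\mathcal T_w$ that do not have, as a minor, a $w$-clique with three common neighbors. Then

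$$\mathcal S_1\subset\mathcal T_1\subset\mathcal S_2\subset\mathcal T_2\subset\mathcal S_3\subset\mathcal T_3\subset\cdots$$

Our results hold for both liveness and fair liveness.

| Class of graphs | Complexity | Reference |
|---|---|---|
| $\mathcal T_w$, for fixed $w\ge1$ | EXPTIME-complete | Theorem 3 |
| $\mathcal S_w$, for fixed $w\ge1$; outerplanar graphs | undecidable | Theorem 7 |
| any class that contains all planar graphs and excludes a minor | undecidable | Theorem 9 |
| all graphs | P-complete | [6] |

In particular, on $K_t$-minor-free graphs the problems are EXPTIME-complete for $t=3,4$ and undecidable for all $t\ge5$. The results settle every minor-closed class of unbounded treewidth. We do not classify all minor-closed classes of bounded treewidth.

The reason for the alternation is timing. A client needs neighbors that send the right messages, and they must send them at the right moments. In $\mathcal T_w$ we can replicate clients until all timing constraints disappear. What remains is solved by a fixed-point iteration. In $\mathcal S_w$ there is no room for the replicas, and lossy links can be forced to behave reliably. For classes of unbounded treewidth, we obtain reliable links from the flat wall theorem and Euler's formula.

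**Related Work.** With reliable broadcast on a static graph, already coverability is undecidable [10], even on trees [12]. For rendez-vous communication on trees, see [8]. The loss of messages upon reception was studied in [11], where the graph is unrestricted and can be taken complete. Bertrand, Bouyer, and Majumdar [2] treat coverability under losses upon sending. We are not aware of earlier results on liveness with losses over the above classes.

Several of our ingredients are known. Unfolding a computation into a tree and orienting a path by counting modulo 3 appear, for instance, in [12]. Our replication refines the copycat arguments of [2, 6, 9]. Simulating a machine on a line of processes goes back to [1, 18]. The graphs that our reductions enforce are close to the emulators of Fellows, see [5]. Theorem 9 resembles Seese's undecidability theorem for monadic second-order logic [16]. The alternation has no such counterpart, since that logic is decidable on every $\mathcal S_w$ [7].

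## 2 Broadcast Networks on Graphs

A *broadcast network* $\mathcal N=(D,P)$ consists of a finite set $D$ of messages and a finite automaton $P=(Q,I,\delta)$. Its transitions are labeled by sends $!a$ and receives $?a$ with $a\in D$.

Graphs are finite, simple, and non-empty. A configuration *on a graph $G$* assigns a state to each vertex, and we call the vertices *clients*. In a step, one client takes a transition $!a$, any subset of its neighbors take transitions $?a$, and all other clients stay idle. A computation is *initialized* if all clients start in $I$. On complete graphs this is the model of [6].

For an infinite computation $\pi$, let $\mathrm{Inf}(\pi)$ be the set of *active* clients, those that move infinitely often. Given $F\subseteq Q$, let $\mathrm{Fin}(\pi)$ be the set of clients that are in $F$ infinitely often. Fix a class $\mathcal G$ of graphs.

> ***Liveness Verification* on $\mathcal G$**
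> **Input:** A broadcast network $\mathcal N$ and $F\subseteq Q$.
> **Question:** Does some $G\in\mathcal G$ admit an infinite initialized computation $\pi$ with $\mathrm{Fin}(\pi)\ne\emptyset$?

*Fair Liveness Verification* on $\mathcal G$ asks for $\mathrm{Inf}(\pi)\subseteq\mathrm{Fin}(\pi)$ instead. We say that $\mathcal N$ *runs on* $G$ if it has an infinite initialized computation on $G$. For $F=Q$, both problems ask whether $\mathcal N$ runs on a graph in $\mathcal G$. All our lower bounds hold in this case.

Let $G_\pi$ be the subgraph induced by the active clients. Eventually only these clients move. We use the following fact throughout: a client that receives $a$ infinitely often has a neighbor in $G_\pi$ that sends $a$ infinitely often.

A transition is *useful* if it is taken in some initialized computation on a complete graph. The useful transitions can be computed in polynomial time [9]. The first lemma shows that finite behavior needs nothing but trees.

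**Lemma 1.** *Every finite path of useful transitions that starts in $I$ is executed by the root in some initialized computation on a tree.*

*Proof.* Consider a finite initialized computation. By induction on its length, the path of each client can be executed by the root of some tree. The sender of the last step extends its tree computation by a send without receivers. For a receiver, we join the root of its tree to the root of a copy of the sender's tree, run both computations, and perform the step.

Hence every message received by a useful transition can be sent by the root of a tree. Given a path, we attach one such tree to a new root for each receive on the path. ∎

The second lemma transfers lower bounds between classes. We write $G+H$ for the disjoint union of $G$ and $H$ with all edges between them added, and $nH$ for $n$ disjoint copies of $H$. A network is *free* if $I=Q$.

**Lemma 2.** *From a free network $\mathcal N$ one can compute in polynomial time a free network $\mathcal N^+$ with the following properties.*

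1. *If $\mathcal N$ runs on $H$, then $\mathcal N^+$ runs on $K_1+2H$.*
2. *If $\mathcal N^+$ runs on $G$, then $\mathcal N$ runs on a graph $H$ such that $K_1+H$ is a minor of $G$.*

*Proof.* Take two copies of $\mathcal N$ with disjoint states and messages, and fresh messages $g_0,g_1,g_2$. In copy $i\in\{1,2\}$, replace each transition labeled $op$ by a path labeled $op\;?g_0\;!g_i$. Add a disjoint cycle labeled $!g_0\;?g_1\;?g_2$. Clients on this cycle are *coordinators*. All states are initial.

For (1), place a coordinator on the new vertex. Perform each step of $\mathcal N$ in both copies of $H$, and let the participants then exchange $g_0,g_1,g_2$ with the coordinator.

For (2), let $\pi$ be an infinite computation on $G$. A *team* is a connected component of the subgraph induced by the active clients of one copy. Every member of a team is adjacent to an active coordinator. Every active coordinator is adjacent to at least two teams.

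Consider a connected component of the bipartite graph of teams and active coordinators. Fix a team in it, and let $C$ be a team at maximal distance from the fixed one. Deleting $C$ leaves the component connected: shortest paths to other teams avoid $C$, and every coordinator keeps an adjacent team. Contracting this remainder yields a vertex adjacent to all of $C$. Thus $K_1+G[C]$ is a minor of $G$.

Eventually, the members of $C$ receive messages of $\mathcal N$ only from each other. Dropping the operations on $g_0,g_1,g_2$ gives an infinite computation of $\mathcal N$ on $G[C]$. It is initialized because $\mathcal N$ is free. ∎

## 3 Bounded Treewidth

**Theorem 3.** *For $w\ge1$, Liveness Verification and Fair Liveness Verification on $\mathcal T_w$ can be solved in time $2^{O(w|D|)}\cdot|Q|^{O(1)}$. For every fixed $w\ge1$, both are EXPTIME-complete.*

We first delete all transitions that are not useful. A *loop* is a non-empty closed walk in $P$. A *plan* is a graph with a loop $\gamma_v$ at every vertex $v$, such that each message received in $\gamma_v$ is sent in the loop of some neighbor of $v$. We call such a neighbor a *supplier*.

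Every infinite computation $\pi$ yields a plan on $G_\pi$: let $\gamma_v$ traverse exactly the transitions that $v$ takes infinitely often. A plan ignores timing, so it need not be executable on its own graph. We show that it is executable on another graph of the same class.

We describe treewidth by elimination forests, see [3]. An *elimination forest* of $G$ is a rooted forest on the vertices of $G$ in which every edge of $G$ joins an ancestor to a descendant. Let $T_v$ be the subtree at $v$, and let $\mathrm{Up}(v)$ be the set of proper ancestors of $v$ that have a neighbor in $T_v$. A graph lies in $\mathcal T_w$ if and only if it has an elimination forest with $|\mathrm{Up}(v)|\le w$ for all $v$. Indeed, the sets $\{v\}\cup\mathrm{Up}(v)$ form a tree decomposition. Conversely, one arranges the vertices by their topmost bags in a rooted decomposition. This also shows that any prescribed vertex can be made a root.

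**Lemma 4.** *Given a plan on a graph in $\mathcal T_w$, there is an infinite initialized computation on a graph in $\mathcal T_w$ in which every active client eventually repeats a loop of the plan, and every loop is repeated by some client.*

*Proof.* Fix an elimination forest as above, and fix a supplier for each vertex and each message it receives. Let $L$ bound the length of the loops. The idea is to let deeper vertices run more slowly, and to provide one copy for each way of timing them.

Let $v$ have depth $h$, where roots have depth 1, and let $\gamma_v=t_1\dots t_\ell$. A *timetable* for $v$ is a sequence of integers

$$\tau_1<\dots<\tau_\ell<\tau_1+L^h,\qquad 0\le\tau_1<L^h.$$

It schedules $t_j$ at all times congruent to $\tau_j$ modulo $L^h$. A *copy* of $v$ assigns timetables to $v$ and all its ancestors, subject to one condition. Whenever one of these vertices is scheduled to receive a message whose supplier is its ancestor, the supplier is scheduled to send that message at that time. There are finitely many copies.

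*Claim.* Each copy of the parent of $v$ (the empty assignment, if $v$ is a root) extends to a copy of $v$. Moreover, we may prescribe a time for one send of $\gamma_v$.

The schedules of the proper ancestors have period $L^{h-1}$. So for each transition of $\gamma_v$, the set of times allowed by the condition is non-empty and has period $L^{h-1}$. Start with the prescribed send, or with any allowed time for $t_1$. Go once around the loop, always choosing the next allowed time. This takes at most $(L-1)L^{h-1}<L^h$ time units. Repeating it with period $L^h$ gives a timetable and proves the claim.

Define a graph $G'$ on the copies. For every edge $uv$ of the plan with $u$ an ancestor of $v$, join each copy of $v$ to the copy of $u$ obtained from it by restriction. Ordered by restriction, the copies form an elimination forest of $G'$. For a copy $x$ of $v$, the set $\mathrm{Up}(x)$ consists of restrictions of $x$ to vertices in $\mathrm{Up}(v)$. Hence $G'\in\mathcal T_w$.

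Let each copy of $v$ follow its timetable for $v$. Whenever it is scheduled to receive a message, a neighbor is scheduled to send it. If the supplier is an ancestor, this holds by definition. If it is a descendant, we extend the copy down to the supplier by the claim, prescribing the send in the last extension.

At each time, a client has at most one transition scheduled. We assign each receiver to one matching sender and perform these broadcasts one after the other. It remains to bring each copy to the state it must have at time 0. By Lemma 1, this can be done with pendant trees, which keep the graph in $\mathcal T_w$. ∎

We find plans by a least fixed point. Call a pair $(S,R)$ of subsets of $D$ *realizable* if some loop sends all of $S$ and receives only messages in $R$. This can be tested in polynomial time. Delete the receives outside $R$, and look for a strongly connected component that has a transition and sends all of $S$.

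A *fact* is a pair $(\sigma,a)$ with $\sigma=(\sigma_1,\dots,\sigma_w)\in\mathcal P(D)^w$ and $a\in D$. Intuitively, given clients that send $\sigma_1,\dots,\sigma_w$, the first of them can be supplied with $a$. The fact $(\sigma,a)$ is *derivable* if there is a realizable pair $(S,R)$ that satisfies the following conditions. In both, $\sigma'$ ranges over the $w$-tuples with entries from $\{S,\sigma_1,\dots,\sigma_w\}$.

- **(i)** For each $b\in R\setminus\bigcup_i\sigma_i$, some fact $(\sigma',b)$ with $\sigma'_1=S$ is derivable.
- **(ii)** We have $a\in S$, or some fact $(\sigma',a)$ with $\sigma'_1=\sigma_1$ is derivable.

**Lemma 5.** *There is a plan on a graph in $\mathcal T_w$ if and only if there is a realizable pair $(S,R)$ such that $((S,\dots,S),b)$ is derivable for all $b\in R$.*

*Proof.* Let $(\sigma,a)$ be derivable. Consider a graph in $\mathcal T_w$ with loops at its vertices. Let $u_1,\dots,u_w$ be pairwise equal or adjacent vertices, where $u_i$ sends all of $\sigma_i$. We show by induction on the derivation that we can add vertices, staying in $\mathcal T_w$, so that all new vertices have all their suppliers and $u_1$ has a neighbor that sends $a$.

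Add a vertex $v$ with a loop for the pair $(S,R)$ of the rule, and join it to $u_1,\dots,u_w$. These form a clique of size at most $w$, so the graph stays in $\mathcal T_w$. Apply induction to the premises, with $v$ as first vertex in (i) and $u_1$ as first vertex in (ii). This proves the statement. Starting from a single vertex, we obtain a plan.

Conversely, take a plan and an elimination forest as above. Let $u\in\mathrm{Up}(v)$ have a neighbor in $T_v$ that sends $a$. Let $\sigma$ list the sets of messages sent by the vertices of $\mathrm{Up}(v)$, starting with $u$ and with repetitions if needed. We show by induction on $T_v$ that $(\sigma,a)$ is derivable.

Let $S$ and $R$ be the sets of messages sent and received in $\gamma_v$. Note that $\mathrm{Up}(v')\subseteq\mathrm{Up}(v)\cup\{v\}$ for each child $v'$. A message $b$ as in (i) has no supplier among the ancestors of $v$. So it has one in some $T_{v'}$, we have $v\in\mathrm{Up}(v')$, and induction gives the premise. For (ii), the neighbor of $u$ is either $v$, and then $a\in S$, or it lies in some $T_{v'}$, and induction applies again.

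Applying this to the children of a root yields the condition of the lemma. ∎

There are $2^{w|D|}\cdot|D|$ facts, so the derivable ones can be computed within the time bound of Theorem 3. By Lemma 4, this decides whether $\mathcal N$ runs on a graph in $\mathcal T_w$. The acceptance conditions are handled as follows.

- For $\mathrm{Fin}(\pi)\neq\emptyset$, we additionally check that $F$ is coverable. A client in a separate tree can then reach $F$ and stay there.
- For $\mathrm{Inf}(\pi)\subseteq\mathrm{Fin}(\pi)$, we admit only loops that visit $F$.
- One may also demand an active witness, $\mathrm{Inf}(\pi)\cap\mathrm{Fin}(\pi)\ne\emptyset$. Then only the loop at the root has to visit $F$.

We turn to the lower bound. The difficulty is that a client cannot tell who sent a message, so a child may pose as its parent.

**Lemma 6.** *It is EXPTIME-hard to decide whether a free network runs on a forest.*

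*Proof.* We reduce from acceptance by alternating Turing machines in polynomial space [4]. Configurations are words of length $n$. Each configuration $c$ has successors $s_0(c)$ and $s_1(c)$, where cell $i$ of $s_d(c)$ is $f_d(c[i-1],c[i],c[i+1])$. We may assume that the input is accepted if and only if $s_0(c_0)$ is accepted, where $c_0$ is the initial configuration.

For each *level* $h\in\mathbb Z_3$ and each $d\in\{0,1\}$, we create a state $(h,d)$ with the following cycles attached. For all $i,x,y,z$, let $y'=f_d(x,y,z)$ and

$$\rho\;=\;?(h-1,i-1,x)\;\;?(h-1,i,y)\;\;?(h-1,i+1,z).$$

At the ends of the tape, the missing symbol is a fixed marker and its receive is omitted. The cycles are labeled

- $\rho\;!(h,i,y')$;
- $\rho\;!ok_{h,d}$, if $y'$ carries an accepting state;
- $\rho\;?ok_{h+1,e}\;!ok_{h,d}$ for $e=0,1$, if $y'$ carries an existential state;
- $\rho\;?ok_{h+1,0}\;?ok_{h+1,1}\;!ok_{h,d}$, if $y'$ carries a universal state.

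Take two copies of this automaton with disjoint messages. Add a *source* cycle of level 0 that, in both copies, sends all $(0,i,c_0[i])$ and receives $ok_{1,0}$. Add a state from which every message can be sent once, leading to a sink. Make all states initial. Now every transition is useful.

If the input is accepted, attach two accepting computation trees of $s_0(c_0)$, one for each copy, to a source. This gives a plan on a tree, and Lemma 4 applies.

Conversely, consider a plan on a forest. A vertex of level $h$ that is not a source has a neighbor of level $h-1$, which is a source or belongs to the same copy. A walk along such neighbors never backtracks, because $h-2\neq h$. So there is a source. Root the forest and take a deepest source. It receives the two messages $ok_{1,0}$ from different neighbors, one of which is a child $v$. The subtree at $v$ contains no source. From now on we consider only the copy of $v$.

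No vertex of level $h$ in this subtree has a child of level $h-1$. Otherwise the above walk would descend forever. Hence cell messages are supplied only by parents. Let $u$ be a vertex in the subtree that loops through $(h,d)$. Suppose its parent has level $h-1$ and sends only cell messages that agree with a configuration $c$. Then $u$ sends only cell messages that agree with $s_d(c)$, and it receives messages $ok_{h+1,e}$ only from children. By induction on the height of $u$, if $u$ sends $ok_{h,d}$, then $s_d(c)$ is accepted. For $u=v$ we obtain that $s_0(c_0)$ is accepted. ∎

The treewidth of $K_1+H$ exceeds that of $H$ by exactly one. By Lemma 2, a free network $\mathcal N$ therefore runs on a graph in $\mathcal T_w$ if and only if $\mathcal N^+$ runs on a graph in $\mathcal T_{w+1}$. With Lemma 6, this completes the proof of Theorem 3.

## 4 Excluding One More Minor

Recall that $\mathcal S_w$ consists of the graphs in $\mathcal T_w$ without the minor $K_w+3K_1$. This graph has treewidth $w$, so $\mathcal T_{w-1}\subset\mathcal S_w\subset\mathcal T_w$.

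**Theorem 7.** *For every $w\ge1$, Liveness Verification and Fair Liveness Verification are undecidable on $\mathcal S_w$. The same holds on outerplanar graphs.*

It is undecidable whether a finite set $\Theta$ of Wang tiles admits a doubly periodic tiling of the plane [13]. If it does, we call $\Theta$ *periodic*. We set up the reduction so that it also serves in Section 5.

A *layout* is a family of graphs $H_k$, for $k$ a positive multiple of 9, whose vertices carry *tags*. Each $H_k$ contains designated disjoint paths with $k$ vertices, called *lines*. Their vertices are *workers*. The $j$-th worker of line $i$ carries the *phase tag* $(i,j\bmod 3)$. The first worker also carries $(i,\mathit{first})$, and the last one $(i,\mathit{last})$. Every other vertex carries a tag of its own.

We require that adjacent vertices share no tag. Moreover, for each vertex of $H_k$, some vertex of $H_9$ must have the same tags and see the same set of tags on its neighbors. Both requirements are immediate for the layouts below. The vertices of $H_9$ are called *roles*. A role *needs* the tags of its neighbors.

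The free network $\mathcal N_\Theta$ is the disjoint union of one automaton per role. Each works in rounds. A worker with phase tag $(i,h)$ remembers its previous tile and begins a round as follows.

1. Unless it is first, it receives a *tile message* $(i,h-1,x,y)$, where $x,y$ are colors. A first worker chooses $x=y$ itself.
2. It picks a tile that has west color $y$ and fits on top of its previous tile. Let $y'$ be the east color. A last worker must achieve $y'=x$.
3. Unless it is last, it sends $(i,h,x,y')$ and then receives $ack_{i,h+1}$.
4. Unless it is first, it sends $ack_{i,h}$.

Every role ends its round with a *roll call*, and for non-workers this is the whole round. It goes through all tags in a fixed order, sends those it carries, and receives those it needs. Thus every infinite computation $\pi$ has the following property.

**(N)** For each tag that a client of $G_\pi$ needs, it has a neighbor in $G_\pi$ that carries the tag.

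Many clients may play the same role, and a client may have several neighbors with the same tag. A *clean line* is a path $v_1\dots v_k$ in $G_\pi$ on which this does not happen. Precisely, its clients are workers with the same line index $i$, only $v_1$ is first, only $v_k$ is last, the phases increase by one, and no $v_j$ has a further neighbor in $G_\pi$ with index $i$.

**Lemma 8.** *If $\Theta$ is periodic, then $\mathcal N_\Theta$ runs on some $H_k$. If an infinite computation of $\mathcal N_\Theta$ on any graph has a clean line, then $\Theta$ is periodic.*

*Proof.* Let $k$ be a horizontal period of a tiling, chosen as a multiple of 9. In each round, every line places the next row of the tiling and passes the acknowledgments back. Then, tag by tag, all carriers send the tag, and every client that needs it receives it once.

Now take a clean line, and wait until only active clients move. Then $v_{j+1}$ gets tile messages only from $v_j$, and $v_j$ gets acknowledgments only from $v_{j+1}$. Suppose $v_{j+1}$ has just received a tile message. Then $v_j$ waits for an acknowledgment, and $v_{j+1}$ sends exactly one before it waits for the next tile message. If this acknowledgment were lost, both would be stuck, although they are active. For the same reason, the next tile message is not lost.

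So, eventually, successive rounds of $v_j$ are matched with successive rounds of $v_{j+1}$. Matched rounds place a row of $k$ tiles whose colors agree cyclically. Each row fits on top of the previous one. Two of the rows coincide, and we obtain a doubly periodic tiling. ∎

*Proof of Theorem 7.* Let $H_k$ be a single line, extended by one more vertex at each end. The class $\mathcal S_1$ consists of the disjoint unions of paths, so it contains $H_k$. Suppose $\mathcal N_\Theta$ has an infinite computation $\pi$ on a graph in $\mathcal S_1$. By (N), there is an active worker, and every active worker needs two different neighbors. It can have no others. Following the phases upwards and downwards therefore traces a clean line. By Lemma 8, $\mathcal N_\Theta$ runs on a graph in $\mathcal S_1$ if and only if $\Theta$ is periodic.

Lemma 2 takes us from $\mathcal S_w$ to $\mathcal S_{w+1}$. Indeed, $K_1+H\in\mathcal S_{w+1}$ implies $H\in\mathcal S_w$. Conversely, let $H\in\mathcal S_w$. Then $K_1+2H\in\mathcal T_{w+1}$. If this graph had the minor $K_{w+1}+3K_1$, deleting one branch set would leave the minor $K_w+3K_1$ or $K_{w+1}+2K_1$ in $2H$, and hence in $H$. The first is excluded, and the second contains $K_{w+2}$. So $K_1+2H\in\mathcal S_{w+1}$.

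Finally, $K_1+2H_k$ is outerplanar, and all outerplanar graphs lie in $\mathcal S_2$. Thus $\mathcal N_\Theta^+$ runs on an outerplanar graph if and only if $\Theta$ is periodic. ∎

## 5 Unbounded Treewidth

**Theorem 9.** *Liveness Verification and Fair Liveness Verification are undecidable on every class that contains all planar graphs and excludes some $K_t$ as a minor.*

By the grid theorem [15], this covers all minor-closed classes of unbounded treewidth other than the class of all graphs. We construct a planar layout for which every infinite computation on a $K_t$-minor-free graph has a clean line. The theorem then follows from Lemma 8.

We use the flat wall theorem of Robertson and Seymour. An *$r$-wall* is a subdivision of the brick-wall graph obtained from the $2r\times r$ grid. Its *rows* are the $r$ disjoint paths that stem from the rows of the grid.

**Theorem 10** ([14, Theorem 1.5]). *For each $t$ there is $z$, and for each $t,r$ there is $R$, with the following property. Let $W$ be an $R$-wall in a $K_t$-minor-free graph $G$. Then there are a set $Z$ of at most $z$ vertices, sets $B_0\subseteq B\subseteq V(G)\setminus Z$, and an $r$-subwall $W'$ of $W$ inside $B$ such that:*

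- **(F1)** *A vertex of $B$ with a neighbor outside $B\cup Z$ lies on the outer cycle of $W'$.*
- **(F2)** *Every row of $W'$ meets $B_0$.*
- **(F3)** *Each component of $G[B\setminus B_0]$, called a* flap, *has at most three neighbors outside $Z$, all in $B_0$. Making these neighbors pairwise adjacent, for every flap, turns $G[B_0]$ into a planar graph $\Gamma$.*

In the terms of [14], $B$ is the side of the separation that contains the wall. The set $B_0$ is the vertex set of the reduction that is drawn in a disk. It contains the pegs, which gives (F2). Property (F3) follows by induction over the elementary reductions.

Fix $t$ and let $c=z+3$ and $r=7c+2$. Let $R$ be as in Theorem 10. By [15], there is $n$ such that every graph of treewidth at least $n-1$ contains an $R$-wall. Set $m=4000$.

**The Layout.** A *board* has the workers $(i,j)\in[1..m]\times[1..k]$, where $i$ is the line index. Two workers are adjacent if they differ by $\pm(0,1)$, $\pm(1,0)$, or $\pm(1,1)$. The board lies inside a 4-cycle of *corners* NW, NE, SE, SW. A *west rail* is a vertex adjacent to NW, SW, and all of line 1. An *east rail* is a vertex adjacent to NE, SE, and all of line $m$. Each board has one of each. The first worker of line $i$ is adjacent to NW if $i\le m/2$ and to NE otherwise. The last workers are joined to SW and SE in the same way.

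We call corners and rails *hubs*, and first and last workers *ends*. If a worker of the board has $\alpha$ worker neighbors and $\beta$ hub neighbors, then the former have distinct phase tags, and

$$\alpha+2\beta\ge6.\tag{1}$$

The *frame* is a square grid, divided into $(c+1)n\times(c+1)n$ *blocks* of $(2c+2)\times(2c+2)$ vertices each. The graph $H_k$ is the frame with one board in the central 4-cycle of each block. Different boards use different tags and messages. The graph is planar.

Let $\pi$ be an infinite computation of $\mathcal N_\Theta$ on a $K_t$-minor-free graph, and write $G=G_\pi$. We refer to clients by their roles. Every client belongs to a block, and a frame client has a position in the frame. By (N), a walk in the frame can be *lifted* to $G$, starting from any client with the right position.

A *patch* is a connected component of the subgraph induced by the clients of one block. By (N), a worker is connected within its block to a rail, and a rail to a corner. So every patch contains all frame positions of its block. It also contains an end, and it is adjacent to a patch of each neighboring block.

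We first find a patch that is almost planar, and then find a clean line in it. The following variant of the usual argument for grids, see [17], provides a wall.

**Lemma 11.** *Let $\varphi$ map the vertices of a graph $J$ to the $n\times n$ grid. Suppose that for each vertex $x$, every grid neighbor of $\varphi(x)$ is the image of a neighbor of $x$. Then $J$ has treewidth at least $n-1$.*

*Proof.* Otherwise, take an elimination forest with $|\mathrm{Up}(v)|\le n-2$ for all $v$. Call $v$ *good* if $T_v$ contains a vertex whose row avoids $\varphi(\mathrm{Up}(v))$. Roots are good. Let $v$ be good and $X=\mathrm{Up}(v)\cup\{v\}$. Some column and some row avoid $\varphi(X)$. From the witness in $T_v$, lift the walk along its row to that column, and along the column to that row. The lifted walk avoids $\mathrm{Up}(v)$, so it stays in $T_v$. It ends in $T_{v'}$ for a child $v'$, and $v'$ is good since $\mathrm{Up}(v')\subseteq X$. This cannot go on in a finite forest. ∎

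**Lemma 12.** *There are sets $Z,B,B_0$ satisfying (F3) and a patch $U\subseteq B$ all of whose corners lie in $B_0$.*

*Proof.* Write $N(A)$ for the set of neighbors of $A$ outside $A$. Call $A\subseteq V(G)$ *rich* if $|N(A)|\le c$ and $A$ contains a frame client whose row or whose column contains no position of a client in $N(A)$. The set $V(G)$ is rich. Let $A$ be a minimal rich set.

Divide the blocks into $c+1$ horizontal bands of height $n$, and likewise into $c+1$ vertical bands. Some band of each kind contains no client of $N(A)$. These two bands intersect in a square of $n\times n$ blocks. From the witness of richness, walk along its row or column into one band, and then along that band into the square. The lifted walk avoids $N(A)$, so $A$ meets the square.

The patches of the square that meet $A$ lie in $A$, and so do their neighbors in the square. Contract each of them to a vertex. By Lemma 11, the resulting graph contains an $R$-wall. We lift it to an $R$-wall $W$ in $G[A]$. To this end, choose an edge of $G$ for each of its edges, and connect the at most three endpoints inside each patch by a minimal tree.

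Apply Theorem 10 to $G$ and $W$. On each of the $7c$ inner rows of $W'$, choose a vertex of degree three that is not on the outer cycle. By the construction of $W$, these vertices lie in distinct patches, which avoid the outer cycle. Call these patches *candidates*. At most $z<c$ of them meet $Z$, and we discard those.

A flap meets at most six of the remaining candidates. Indeed, by (F2), each row that meets the flap contains one of its at most three neighbors outside $Z$. So the flap includes at most three candidates. A candidate that meets the flap without being included also contains one of these neighbors, which accounts for at most three more.

At most $c$ flaps meet $N(A)$. As $z+6c<7c$, some candidate $U$ avoids $Z$ and all these flaps. By (F1), we have $U\subseteq B$.

Suppose a corner $x\in U$ lies in a flap $X$. This flap is connected, meets $A$, and avoids $N(A)$. Hence $X\subseteq A$, and $X\ne A$ because $W'$ meets $B_0$. Lift the four straight walks from $x$ to the border of its block. They lie in $U$, share only $x$, and have at least $c+1$ vertices each. One of them avoids $N(X)$ and therefore lies in $X$. It visits $c+1$ different rows or $c+1$ different columns, while $|N(X)|\le c$. So $X$ is rich, which contradicts the minimality of $A$. ∎

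By (1), the edges that workers need already use up the average degree that a planar graph can afford. Surplus edges must be paid for by hubs, and there are far fewer hubs than lines. The next proof makes this precise and accounts for the flaps.

**Lemma 13.** *The patch $U$ contains a clean line.*

*Proof.* We restrict attention to the workers and hubs of $U$. A *pocket* is a connected component of those that lie outside $B_0$. By (F3), a pocket has at most three neighbors, and they are pairwise adjacent in $\Gamma$.

A *crossbar* is a path from a west rail to an east rail through $m$ first workers, or through $m$ last workers, with indices $1,\dots,m$. By (N), every end lies on a crossbar, and every rail lies on crossbars of both kinds.

*Step 1: Pockets.* A rail has four paths to corners that are disjoint apart from the rail. Two are single edges, and two follow crossbars. As the corners lie in $B_0$, no rail lies in a pocket.

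Next, every pocket $X$ is adjacent to an east rail. Otherwise, the largest line index $i$ in $X$ is less than $m$. Let $f\in\{1,2,3\}$ be the number of phases among the workers of $X$ with index $i$. By (N), $X$ has the following neighbors:

- at least $f$ workers with index $i+1$;
- a west rail, or a worker whose index is smaller than all indices in $X$;
- at least $3-f$ clients that are corners or workers with index $i$.

For the last item, a worker whose next phase is missing in $X$ needs a worker of that phase or a southern corner. A worker whose previous phase is missing needs a worker of that phase or a northern corner. Altogether we found four neighbors, a contradiction. By symmetry, $X$ is also adjacent to a west rail.

Finally, $X$ contains no end. Otherwise its three neighbors would be two rails and a corner. Then $X$ would contain all workers of a crossbar and be adjacent to two corners.

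Call a worker in $B_0$ *damaged* if it is adjacent to a pocket, and *intact* otherwise. We have shown that all hubs and ends lie in $B_0$, and that every damaged worker is adjacent in $\Gamma$ to two rails. A *region* is a connected component of the intact workers that contains an end.

*Step 2: Regions have few neighbors.* Let $\mathcal X$ and $\mathcal Y$ be families of connected sets in $\Gamma$, all pairwise disjoint. Suppose each member of $\mathcal X$ is adjacent to at least $s\ge3$ members of $\mathcal Y$. A bipartite planar graph has at most twice as many edges as vertices, so

$$|\mathcal X|\le\frac{2|\mathcal Y|}{s-2}.$$

Let $e>0$ be the number of ends and $p$ the number of hubs. We apply the inequality five times.

1. Each corner is adjacent to at least $m/2$ ends. So there are at most $4e/(m-4)$ corners.
2. The first workers form at most $e/m$ components. Each rail is adjacent to one of them and to two corners. So there are at most $10e/(m-4)$ rails, and $p\le14e/(m-4)$.
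3. Each damaged end is adjacent to two rails and a corner. So there are at most $2p$ damaged ends.
4. Take an end in a region. It is adjacent to a corner. Following its crossbar in either direction, we leave the region at a rail or a damaged end. So there are at most $2(p+2p)=6p$ regions.
5. A damaged worker next to a region is also adjacent to two rails. So there are at most $2(p+6p)=14p$ such workers.

Let $M$ be the union of the regions and $Y$ the set of its neighbors outside $M$. Then $Y\subseteq B_0$ and $|Y|\le15p$.

*Step 3: Defects.* From here on, adjacency refers to $G$. Let $v\in M$, and let $\alpha,\beta$ be the numbers in (1) for its role. By (N), $v$ has at least $\alpha$ worker neighbors and $\beta$ hub neighbors. Its *defect* is the non-negative number

$$d(v)=(\text{number of worker neighbors}-\alpha)+\text{number of damaged neighbors}.$$

By (1), we have $|N(v)\cap M|+2|N(v)\cap Y|\ge6+d(v)$. Summed over $M$, the left side counts every edge that meets $M$ twice. These edges lie in the planar graph $G[M\cup Y]$, so the sum is at most $6(|M|+|Y|)$. Therefore

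$$\sum_{v\in M}d(v)\le6|Y|\le90p.$$

A *strand* is a connected component of the workers in $M$ with one fixed line index. Within its strand, $v$ has degree at most $2+d(v)$, and at most $1+d(v)$ if it is an end. Consider a strand with $s$ vertices, $e'$ ends, and total defect $d'$. It is connected, so $2(s-1)\le2s-e'+d'$. Hence $e'\le2+d'$, which is at most $3d'$ if $d'\ge1$.

If all strands that contain an end had positive defect, we would get

$$e\;\le\;2p+3\cdot90p\;\le\;\frac{272\cdot14}{m-4}\,e\;<\;e.$$

So some strand contains an end and has defect zero. Each of its workers has exactly one worker neighbor per needed phase tag and no others, and all these neighbors are intact. Suppose the end is a first worker, the other case being symmetric. Follow the increasing phases from it. Every later worker has a unique predecessor and the first has none, so no vertex repeats. The walk ends at a last worker and is a clean line. ∎

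If $\Theta$ is periodic, then $\mathcal N_\Theta$ runs on a planar graph $H_k$ by Lemma 8. If $\mathcal N_\Theta$ runs on a $K_t$-minor-free graph, then Lemmas 12 and 13 give a clean line, and $\Theta$ is periodic by Lemma 8. This proves Theorem 9.
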